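\documentclass[11pt]{article}

\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{A Short Convergence Proof\\ for Incremental Dual Averaging Power-Prox}
\author{Claude}
\date{Autonomous unpublished manuscript}

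\begin{document}
\maketitle

\begin{abstract}
We revisit the dual averaging power-prox method of Gao, Rack, and Stich for convex composite finite sums with smooth components. Their main theorem states that $\cO(\varepsilon^{-(q+1)/q})$ cyclic passes suffice when the component gradients at the optimum have a bounded $q$-th centralized moment, $q\in(1,2]$. We give a short, self-contained proof with the same assumptions, parameters, and constants, after correcting one misprinted exponent. The proof applies the basic inequality of dual averaging to each epoch in two ways: to the epoch as a whole, and to the pieces obtained by cutting it at its two most distant iterates. The argument also removes the dependence on the initial objective gap, and shows that without the power term a first moment is enough for $\cO(\varepsilon^{-3/2})$ passes.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
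Regularized and constrained learning problems commonly take the form
\[
    \min_{\xx\in\dom\psi} F(\xx)\eqdef f(\xx)+\psi(\xx),
    \quad\text{where}\quad f(\xx)=\frac1n\sum_{i=0}^{n-1}f_i(\xx).
\]
An incremental method works in epochs, and in each epoch it evaluates one gradient of every $f_i$ in a fixed order. \citet{gao2026} proposed such a method that combines dual averaging with a regularizer of orders $2$ and $p$. Their main result \citep[Theorem~2]{gao2026} bounds the number of epochs in terms of the $q$-th centralized moment of the component gradients at the optimum, where $\frac1p+\frac1q=1$.

The gradients of an epoch are evaluated at different points, so the analysis has to control how far the iterates move within the epoch. The proof in \citep{gao2026}, which is the only earlier proof we know of, has three stages: a descent inequality with gradient errors, a bound on these errors by the sum of squared drifts, and a bound on that sum. The last stage splits each gradient error into four parts, uses co-coercivity, and estimates a double sum. Its result involves the objective gap of the previous epoch, which must then be absorbed.

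We observe that one quantity controls both the objective gap and the movement. It is the increase, over the epoch, of the optimal value of the dual averaging subproblem. These increases telescope, and each of them can be bounded from below by splitting the epoch into blocks in any way we like. A single block yields the objective gap. Three blocks yield the diameter of the epoch.

\subsection{Our contributions}
\begin{itemize}
    \item We prove the main theorem of \citep{gao2026} (Theorem~\ref{thm:main} below) from one short lemma (Lemma~\ref{lem:epoch}). The proof has no gradient-error decomposition, co-coercivity, double sum, or recursion between objective gaps. Smoothness is used once, through the usual quadratic upper bound.
    \item The same proof shows that the initial gap $F(\xx_0)-F^\star$ can be deleted from the parameters and from the complexity, with no extra initialization step (Remark~\ref{rem:stronger}).
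    \item As a by-product, we show that the power term is not needed for incremental access. With the quadratic regularizer alone, $\cO(\varepsilon^{-3/2})$ epochs suffice, and only the first moment enters the bound (Theorem~\ref{thm:quadratic}).
\end{itemize}

\subsection{Related work}
The algorithm and Theorem~\ref{thm:main} are due to \citet{gao2026}. As far as we know, the step of cutting an epoch at its diameter and charging the diameter to the telescoping quantity is new. The other ingredients have the following origins.

\paragraph{Incremental gradient methods}
Dual averaging and its analysis through the optimal values of the subproblems go back to \citet{nesterov2009}, and the composite version to \citet{xiao2010}. Two ideas that we use appear in \citet{mishchenko2020}: comparing the tangent plane of each component with its value at the \emph{end} of the epoch, and exploiting that the gradients at the optimum cancel over an epoch. They obtain $\cO(\varepsilon^{-3/2})$ epochs for $\psi\equiv0$, in terms of the second moment. Measuring the movement by a maximum instead of a sum also has precedents, for example \citet{lu2022}. Composite methods with one proximal step per epoch are analyzed in \citep{mishchenko2022,liu2024}. For random reshuffling with $\psi\equiv0$, recent work allows much larger stepsizes \citep{liu2026rr,liuguohan2026}; see \citep{emmanouilidis} for a survey. These analyses rely on additive gradient steps within an epoch and do not cover the power-prox update.

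\paragraph{Heavy-tailed noise}
Matching a $q$-th moment with a regularizer that is uniformly convex of order $p$ is an idea from mirror descent \citep{nemirovski1983,vural2022}. From \citep{gao2026} we keep its adaptation to incremental access: the growth of the subproblem limits the movement, and Young's inequality absorbs the noise into the power term. For the stochastic oracle model, \citet{liu2026heavy} shows that a strongly convex mirror map suffices if one bounds the expectation of the $\frac q2$-th power of the gap. Theorem~\ref{thm:quadratic} is a deterministic statement in a similar spirit.

\section{Problem formulation, assumptions, and notation}
\label{sec:problem}
We work in $\R^d$ with the Euclidean norm. Let $\xx^\star$ be a minimizer of $F$, and let $F^\star\eqdef F(\xx^\star)$. The following three assumptions are those of \citep{gao2026}.

\begin{assumption}
\label{as:convex}
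Every $f_i:\R^d\to\R$ is convex and differentiable, and $\psi$ is proper, closed, and convex.
\end{assumption}

\begin{assumption}
\label{as:smooth}
Every gradient $\nabla f_i$ is Lipschitz continuous on $\R^d$ with constant $L>0$.
\end{assumption}

\begin{assumption}
\label{as:moment}
For some $q\in(1,2]$ and $\sigma_\star\ge0$,
\[
    \frac1n\sum_{i=0}^{n-1}\norm{\nabla f_i(\xx^\star)-\nabla f(\xx^\star)}^q\le\sigma_\star^q.
\]
\end{assumption}

Let $p\eqdef q/(q-1)\ge2$. We denote the first moment by
\[
    \sigma_1\eqdef\frac1n\sum_{i=0}^{n-1}\norm{\nabla f_i(\xx^\star)-\nabla f(\xx^\star)},
\]
so that $\sigma_1\le\sigma_\star$ by Jensen's inequality. The starting point is $\xx_0\in\dom\psi$, and $R_0\eqdef\norm{\xx_0-\xx^\star}$. The parameter formulas of \citep{gao2026} divide by $R_0$, so we take $R_0>0$. For $\gamma>0$ and $\lambda\ge0$, the regularizer and its growth function are
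\[
    r(\xx)\eqdef\frac\gamma2\norm{\xx-\xx_0}^2+\frac\lambda p\norm{\xx-\xx_0}^p,
    \qquad
    \omega(D)\eqdef\frac\gamma2D^2+\frac{\lambda}{p2^{p-1}}D^p .
\]

\section{Warmup: the basic inequality of dual averaging}
\label{sec:warmup}
\begin{algorithm}[tb]
    \caption{Incremental dual averaging power-prox \citep[Algorithm~2 and Equation~(2)]{gao2026}}
    \label{alg:main}
    \begin{algorithmic}[1]
        \State \textbf{Input:} $\xx_0$, $\gamma>0$, $\lambda\ge0$, and the number of epochs $K$.
        \For{$t=0,1,\dots,nK-1$}
            \State $i_t=t\bmod n$ and $\gg_t=\nabla f_{i_t}(\xx_t)$
            \State $\xx_{t+1}=\argmin_{\xx}\big[\sum_{s=0}^{t}\inp{\gg_s}{\xx}+(t+1)\psi(\xx)+r(\xx)\big]$
        \EndFor
    \end{algorithmic}
\end{algorithm}

The method is stated in Algorithm~\ref{alg:main}. This section recalls the standard part of its analysis, which does not depend on the order of the components. Define the gap of the component used at step $s$, and its linearized version, by
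\begin{align*}
    h_s(\xx)&\eqdef f_{i_s}(\xx)+\psi(\xx)-f_{i_s}(\xx^\star)-\psi(\xx^\star),\\
    \ell_s(\xx)&\eqdef f_{i_s}(\xx_s)+\inp{\gg_s}{\xx-\xx_s}+\psi(\xx)-f_{i_s}(\xx^\star)-\psi(\xx^\star).
\end{align*}
Smoothness and convexity of $f_{i_s}$ give
\begin{equation}
    \label{eq:sandwich}
    h_s(\xx)-\frac L2\norm{\xx-\xx_s}^2\le\ell_s(\xx)\le h_s(\xx).
\end{equation}
Let $\Phi_t\eqdef r+\sum_{s=0}^{t-1}\ell_s$. The point $\xx_0$ minimizes $\Phi_0=r$. For $t\ge1$ the point $\xx_t$ minimizes $\Phi_t$, which differs by a constant from the objective in Algorithm~\ref{alg:main}. Write $\Phi_t^\star\eqdef\Phi_t(\xx_t)$. Since $\ell_s(\xx^\star)\le h_s(\xx^\star)=0$, we have
\begin{equation}
    \label{eq:ends}
    \Phi_0^\star=0
    \qquad\text{and}\qquad
    \Phi_t^\star\le\Phi_t(\xx^\star)\le r(\xx^\star).
\end{equation}
Uniform convexity of $r$ gives $\Phi_u(\xx)\ge\Phi_u^\star+\omega(\norm{\xx-\xx_u})$ for all $\xx$ (Fact~\ref{fact:growth} in Appendix~\ref{sec:auxiliary}). Insert this and \eqref{eq:sandwich} into the identity $\Phi_v^\star=\Phi_u(\xx_v)+\sum_{s=u}^{v-1}\ell_s(\xx_v)$. For every block of steps $[u,v)$ with $0\le u\le v\le nK$, we obtain
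\begin{equation}
    \label{eq:block}
    \Phi_v^\star-\Phi_u^\star\ \ge\ \omega(\norm{\xx_v-\xx_u})+\sum_{s=u}^{v-1}\Big(h_s(\xx_v)-\frac L2\norm{\xx_v-\xx_s}^2\Big).
\end{equation}

\section{Incremental gradients: one epoch, two partitions}
\label{sec:incremental}
Epoch $k$ leads from $\xx^k\eqdef\xx_{kn}$ to $\xx^{k+1}$. We attach two numbers to it, the increase of the optimal value and the diameter:
\[
    W_k\eqdef\Phi_{(k+1)n}^\star-\Phi_{kn}^\star,
    \qquad
    D_k\eqdef\max_{kn\le u\le v\le(k+1)n}\norm{\xx_v-\xx_u}.
\]
An individual $W_k$ may be negative. We only need that, by \eqref{eq:ends},
\begin{equation}
    \label{eq:budget}
    \sum_{k=0}^{K-1}W_k\le r(\xx^\star)=\frac{\gamma R_0^2}{2}+\frac{\lambda R_0^p}{p}.
\end{equation}

\subsection{Convergence analysis}
\label{sec:analysis}
The next lemma bounds the objective gap and the diameter by the same expression.

\begin{lemma}
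\label{lem:epoch}
Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, every epoch $k$ of Algorithm~\ref{alg:main} satisfies
\begin{align}
    n\big(F(\xx^{k+1})-F^\star\big)&\le W_k+\frac{nL}{2}D_k^2,\label{eq:gap}\\
    \omega(D_k)-n\sigma_1D_k&\le W_k+\frac{nL}{2}D_k^2.\label{eq:diameter}
\end{align}
\end{lemma}

\begin{proof}
Let $a=kn$ and $b=(k+1)n$, and let all sums run over $a\le s<b$. For a block inside $[a,b)$, each distance $\norm{\xx_v-\xx_s}$ in \eqref{eq:block} is at most $D_k$.

\emph{One block.} Apply \eqref{eq:block} to $[a,b)$. Since $\omega\ge0$ and $\sum_s h_s=n(F-F^\star)$, this gives \eqref{eq:gap}.

\emph{Three blocks.} Choose $a\le u\le v\le b$ with $\norm{\xx_v-\xx_u}=D_k$. Add \eqref{eq:block} over the possibly empty blocks $[a,u)$, $[u,v)$, $[v,b)$, and keep only the middle $\omega$ term:
\[
    W_k+\frac{nL}{2}D_k^2\ \ge\ \omega(D_k)+\sum_s h_s(\yy_s),
\]
where $\yy_s\in\{\xx_u,\xx_v,\xx_b\}$ is the iterate at the end of the block that contains $s$. Optimality of $\xx^\star$ means $-\nabla f(\xx^\star)\in\partial\psi(\xx^\star)$, so $\xxi_s\eqdef\nabla f_{i_s}(\xx^\star)-\nabla f(\xx^\star)$ is a subgradient of $h_s$ at $\xx^\star$. Moreover $h_s(\xx^\star)=0$, $\sum_s\xxi_s=\mathbf 0$, and $\sum_s\norm{\xxi_s}=n\sigma_1$. Hence
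\[
    \sum_s h_s(\yy_s)\ \ge\ \sum_s\inp{\xxi_s}{\yy_s-\xx^\star}
    \ =\ \sum_s\inp{\xxi_s}{\yy_s-\xx_b}\ \ge\ -n\sigma_1D_k,
\]
which gives \eqref{eq:diameter}.
\end{proof}

It remains to eliminate $D_k$ and substitute the parameters. The following is Theorem~2 of \citep{gao2026}, with a misprint in $\lambda$ corrected as explained in Remark~\ref{rem:misprint}.

\begin{theorem}[Gao, Rack, and Stich]
\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:moment} hold, let $\varepsilon>0$, and let $K$ be any integer with
\begin{equation}
    \label{eq:K}
    K\ge\frac{24LR_0^2+48\sqrt{LR_0^2(F(\xx_0)-F^\star)}}{\varepsilon}
    +\frac{4^{\frac{2q+3}{q}}R_0^{\frac{q+2}{q}}L^{\frac1q}\sigma_\star}{p^{\frac{q-1}{q}}q^{\frac1q}\varepsilon^{\frac{q+1}{q}}}.
\end{equation}
Run Algorithm~\ref{alg:main} with
\[
    \lambda=\left(\frac{3pn^{q+1}L\sigma_\star^qK}{q\gamma R_0^p}\right)^{\frac1q},\quad
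    \gamma=\max\left\{4nL,\sqrt{\frac{12n^2L(F(\xx_0)-F^\star)}{2R_0^2}},
    \left(\frac{12\cdot2^{q-2}Kn^{q+1}L\sigma_\star^q}{p^{q-1}R_0^q}\right)^{\frac1{q+1}}\right\}.
\]
Then $\frac1K\sum_{k=0}^{K-1}\big(F(\xx^{k+1})-F^\star\big)\le\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Eliminating the diameter.} By $\sigma_1\le\sigma_\star$, Young's inequality, and $(p-1)(q-1)=1$,
\[
    n\sigma_1D_k\le\frac{\lambda}{p2^{p-1}}D_k^p+N,
    \qquad\text{where}\quad N\eqdef\frac{2n^q\sigma_\star^q}{q\lambda^{q-1}}.
\]
(If $\sigma_\star=0$, then $\lambda=0$ and we set $N=0$.) As $\gamma\ge2nL$, inequality \eqref{eq:diameter} now gives $\frac\gamma4D_k^2\le W_k+N$. Then \eqref{eq:gap} gives
\[
    n\big(F(\xx^{k+1})-F^\star\big)\le\Big(1+\frac{2nL}{\gamma}\Big)W_k+\frac{2nL}{\gamma}N.
\]
Sum over $k$, apply \eqref{eq:budget}, and then use $1+2nL/\gamma\le2$:
\begin{equation}
    \label{eq:rate}
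    \frac1K\sum_{k=0}^{K-1}\big(F(\xx^{k+1})-F^\star\big)
    \le\frac{\gamma R_0^2}{nK}+\frac{2\lambda R_0^p}{pnK}+\frac{2LN}{\gamma}.
\end{equation}

\emph{Substituting the parameters.} Let $\gamma_3\le\gamma$ be the third entry of the maximum that defines $\gamma$. The choice of $\lambda$ and the identity $pq-p=q$ give
\[
    \frac{2LN}{\gamma}=\frac43\cdot\frac{\lambda R_0^p}{pnK},
    \qquad
    \Big(\frac{\lambda R_0^p}{p}\Big)^q=\frac{\gamma_3^{q+1}R_0^{2q}}{2^qq\gamma}\le\Big(\frac{\gamma R_0^2}{2}\Big)^q.
\]
Since $1+\frac12(2+\frac43)\le3$, the right-hand side of \eqref{eq:rate} is at most
\[
    \frac{3\gamma R_0^2}{nK}
    =\max\left\{\frac{12LR_0^2}{K},\ \frac{3\sqrt{6LR_0^2(F(\xx_0)-F^\star)}}{K},\
    \left(\frac{3^{q+2}2^qR_0^{q+2}L\sigma_\star^q}{p^{q-1}K^q}\right)^{\frac1{q+1}}\right\}.
\]
Each entry is at most $\varepsilon$ by the corresponding term of \eqref{eq:K}, because $12\le24$, $3\sqrt6\le48$, and $q\,3^{q+2}2^q\le18\cdot6^q\le4^{2q+3}$.
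\end{proof}

\begin{remark}
\label{rem:misprint}
The formula for $\lambda$ is printed in \citep{gao2026} with $R_0^q$ in place of $R_0^p$. The proof there selects $\lambda=(CK/(\gamma B))^{1/q}$ with $B=4R_0^p/(pn)$ and $C=12n^qL\sigma_\star^q/q$, which is exactly the value in Theorem~\ref{thm:main}. The two formulas agree for $q=2$. For $q<2$ the correction is necessary, as Appendix~\ref{sec:misprint} shows.
\end{remark}

\begin{remark}
\label{rem:stronger}
The bound $3\gamma R_0^2/(nK)$ required only $\gamma\ge\max\{2nL,\gamma_3\}$. Theorem~\ref{thm:main} therefore remains true when the terms containing $F(\xx_0)-F^\star$ are deleted from both $\gamma$ and \eqref{eq:K}. Also, Lemma~\ref{lem:epoch} uses only that an epoch visits each component once, so the order may change arbitrarily between epochs.
\end{remark}

\subsection{Dropping the power term}
The noise enters Lemma~\ref{lem:epoch} only through $n\sigma_1D_k$, and the quadratic part of $\omega$ can absorb this term by itself.

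\begin{theorem}
\label{thm:quadratic}
Let Assumptions~\ref{as:convex} and~\ref{as:smooth} hold and let $K\ge1$. With $\lambda=0$ and $\gamma=2n\max\{L,(KL\sigma_1^2/R_0^2)^{1/3}\}$, Algorithm~\ref{alg:main} satisfies
\[
    \frac1K\sum_{k=0}^{K-1}\big(F(\xx^{k+1})-F^\star\big)
    \le\frac{3LR_0^2}{K}+5\left(\frac{L\sigma_1^2R_0^4}{K^2}\right)^{\frac13}.
\]
\end{theorem}

\begin{proof}
We have $n\sigma_1D_k\le\frac\gamma8D_k^2+2n^2\sigma_1^2/\gamma$ and $\gamma\ge2nL$, so \eqref{eq:diameter} gives $\frac\gamma8D_k^2\le W_k+2n^2\sigma_1^2/\gamma$. Insert this into \eqref{eq:gap}, sum over $k$, and apply \eqref{eq:budget} and $1+4nL/\gamma\le3$:
\[
    \frac1K\sum_{k=0}^{K-1}\big(F(\xx^{k+1})-F^\star\big)\le\frac{3\gamma R_0^2}{2nK}+\frac{8n^2L\sigma_1^2}{\gamma^2}.
\]
With $M\eqdef(L\sigma_1^2R_0^4/K^2)^{1/3}$, the first term is at most $3LR_0^2/K+3M$ and the second is at most $2M$.
\end{proof}

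Thus $\cO\big(LR_0^2/\varepsilon+\sqrt L\sigma_1R_0^2/\varepsilon^{3/2}\big)$ epochs suffice. The exponent $3/2$ is that of \citep{mishchenko2020}, and it is smaller than $(q+1)/q$ for every $q<2$.

\section{Conclusion, limitation, and outlook}
\label{sec:conclusion}
The convergence of incremental dual averaging power-prox follows from the standard block inequality \eqref{eq:block}, applied to two partitions of each epoch. Two limitations of the original result remain: $\gamma$ must be at least of order $nL$, and the guarantee concerns the average over epochs and not the last iterate. Our bound also treats every order as the worst one. Since $\yy_s$ is constant on each of the three blocks, the noise actually enters only through three partial sums of the $\xxi_s$. This is a natural starting point for sharper bounds under random or designed orders.

\begin{thebibliography}{99}

\bibitem[Emmanouilidis(2027)]{emmanouilidis}
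K.~Emmanouilidis.
\newblock Random reshuffling: General analysis and improved rates.
\newblock arXiv:2612.42798.

\bibitem[Gao et~al.(2026)]{gao2026}
Y.~Gao, J.~Rack, and S.~U. Stich.
\newblock The dual averaging power-prox method with application to heavy-tail incremental gradient.
\newblock arXiv:2606.10110, 2026.

\bibitem[Lindqvist(2006)]{lindqvist2006}
P.~Lindqvist.
\newblock \emph{Notes on the $p$-Laplace Equation}.
\newblock University of Jyv\"askyl\"a, 2006.

\bibitem[Liu et~al.(2026)]{liuguohan2026}
H.~Liu, T.~Guo, and C.~Han.
\newblock A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: Relaxed stepsize conditions and beyond.
\newblock arXiv:2610.29166, 2026.

\bibitem[Liu(2026a)]{liu2026heavy}
Z.~Liu.
\newblock In-expectation convergence of stochastic gradient methods under heavy-tailed noise.
\newblock arXiv:2606.00520, 2026.

\bibitem[Liu(2026b)]{liu2026rr}
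Z.~Liu.
\newblock Random reshuffling dominates stochastic gradient descent.
\newblock arXiv:2606.32005, 2026.

\bibitem[Liu and Zhou(2024)]{liu2024}
Z.~Liu and Z.~Zhou.
\newblock On the last-iterate convergence of shuffling gradient methods.
\newblock In \emph{ICML}, 2024. arXiv:2403.07723.

\bibitem[Lu et~al.(2022)]{lu2022}
Y.~Lu, W.~Guo, and C.~De~Sa.
\newblock GraB: Finding provably better data permutations than random reshuffling.
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Mishchenko et~al.(2020)]{mishchenko2020}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
\newblock Random reshuffling: Simple analysis with vast improvements.
\newblock In \emph{NeurIPS}, 2020. arXiv:2006.05988.

\bibitem[Mishchenko et~al.(2022)]{mishchenko2022}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
\newblock Proximal and federated random reshuffling.
\newblock In \emph{ICML}, 2022. arXiv:2102.06704.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
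A.~S. Nemirovski and D.~B. Yudin.
\newblock \emph{Problem Complexity and Method Efficiency in Optimization}.
\newblock Wiley, 1983.

\bibitem[Nesterov(2009)]{nesterov2009}
Yu.~Nesterov.
\newblock Primal-dual subgradient methods for convex problems.
\newblock \emph{Mathematical Programming}, 120:221--259, 2009.

\bibitem[Vural et~al.(2022)]{vural2022}
N.~M. Vural, L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu.
\newblock Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance.
\newblock In \emph{COLT}, 2022.

\bibitem[Xiao(2010)]{xiao2010}
L.~Xiao.
\newblock Dual averaging methods for regularized stochastic learning and online optimization.
\newblock \emph{Journal of Machine Learning Research}, 11:2543--2596, 2010.

\end{thebibliography}

\appendix

\section{An auxiliary fact}
\label{sec:auxiliary}
Uniform convexity of the power function is classical, and \citep{gao2026} quotes it with a constant twice as large as the one we need. We include a proof to keep the paper self-contained. The vector identity in it can be found in \citep{lindqvist2006}.

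\begin{fact}
\label{fact:growth}
If $\phi$ is proper and convex and $\yy$ minimizes $r+\phi$, then $(r+\phi)(\xx)\ge(r+\phi)(\yy)+\omega(\norm{\xx-\yy})$ for all $\xx$.
\end{fact}

\begin{proof}
For vectors $\mathbf a,\mathbf b$ with norms $\alpha,\beta$,
\begin{align*}
    \inp{\alpha^{p-2}\mathbf a-\beta^{p-2}\mathbf b}{\mathbf a-\mathbf b}
    &=\tfrac12(\alpha^{p-2}+\beta^{p-2})\norm{\mathbf a-\mathbf b}^2+\tfrac12(\alpha^{p-2}-\beta^{p-2})(\alpha^2-\beta^2)\\
    &\ge2^{1-p}\norm{\mathbf a-\mathbf b}^p,
\end{align*}
because the second term is nonnegative and $\max\{\alpha,\beta\}\ge\frac12\norm{\mathbf a-\mathbf b}$. Hence $\inp{\nabla r(\mathbf z)-\nabla r(\yy)}{\mathbf z-\yy}\ge\gamma\norm{\mathbf z-\yy}^2+2^{1-p}\lambda\norm{\mathbf z-\yy}^p$ for all $\mathbf z$. Integration along the segment from $\yy$ to $\xx$ gives
\[
    r(\xx)\ge r(\yy)+\inp{\nabla r(\yy)}{\xx-\yy}+\omega(\norm{\xx-\yy}).
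\]
Add the optimality condition $\phi(\xx)\ge\phi(\yy)-\inp{\nabla r(\yy)}{\xx-\yy}$.
\end{proof}

\section{The misprinted exponent}
\label{sec:misprint}
This appendix is not used in the proofs above. It shows that for $q<2$, Theorem~\ref{thm:main} would be false with $R_0^q$ in the formula for $\lambda$. Take $d=1$, $n=2$, $\psi\equiv0$, $x_0=0$, and for $R>0$ let
\[
    f_0(x)=\tfrac12(x-R)^2+Rx,\qquad f_1(x)=\tfrac12(x-R)^2-Rx,\qquad \varepsilon=R^2/4.
\]
Then $L=1$, $R_0=\sigma_\star=R$, and $F(x)-F^\star=\frac12(x-R)^2$. The smallest $K$ allowed by \eqref{eq:K}, the value of $\gamma$, and the misprinted value of $\lambda$ are all independent of $R$. The optimality condition of the subproblem gives
\[
    \lambda|x_{t+1}|^{p-1}\le\sum_{s=0}^t|g_s|\le\sum_{s=0}^t\big(|x_s|+2R\big).
\]
Since $p>2$, induction over the $2K$ steps shows that $|x_t|=\cO(R^{1/(p-1)})=o(R)$ as $R\to\infty$. Every objective gap is therefore $(\frac12+o(1))R^2$, which exceeds $\varepsilon$ for large $R$.

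\end{document}
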